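# When Does Transient Analysis Suffice? A Dichotomy for Markov Chains and Deterministic Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a finite continuous-time Markov chain (CTMC) satisfies a single-clock deterministic timed automaton (DTA) can be obtained from finitely many transient probabilities by solving a linear system. We determine all DTA with finite acceptance for which this is possible. To a DTA with $k$ clocks we assign an integer between $0$ and $k$, its *breadth*, which is computable in exponential time. If the breadth is at most one, then for every CTMC the acceptance probability is given by a finite linear system whose coefficients are built from the rates and from matrix exponentials. For a fixed DTA the system has polynomial size, and for rational rates the probability can be compared exactly with any rational threshold. If the breadth is at least two, there is a CTMC, with one cycle and one state of exit rate zero, for which no such formula exists. Its acceptance probability, as a function of the rates, is not rational in the rates and in entries of exponentials of matrices that depend polynomially on the rates.

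## 1. Introduction

Requirements on a continuous-time Markov chain (CTMC) often combine several deadlines. A deterministic timed automaton (DTA) can track each deadline with a clock, and model checking then asks for the probability $\Pr(\mathcal C\models\mathcal A)$ that the DTA $\mathcal A$ accepts a path of the CTMC $\mathcal C$.

Chen, Han, Katoen and Mereacre [8] describe this number in two ways. In general it comes from the least solution of a system of Volterra integral equations. With one clock it comes from a finite linear system whose coefficients are transient probabilities, that is, entries of matrix exponentials (see also [10]). They observe that the second construction breaks down for two clocks, because resetting one clock leaves the other undetermined.

That observation concerns one construction, and leaves open which specifications are really beyond transient analysis. We therefore ask: *for which DTA $\mathcal A$ is $\Pr(\mathcal C\models\mathcal A)$ given, for every $\mathcal C$, by a finite linear system over matrix exponentials?* The number of clocks turns out to be a poor guide.

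**Example 1.1 (Relay).** Two servers work in overlapping shifts. Shift $i$ begins with event $B_i$ and finishes with event $F_i$. The events must occur in the order
$$B_1,\ B_2,\ F_1,\ B_3,\ F_2,\ \dots,\ B_n,\ F_{n-1},\ F_n$$
for some $n$. Odd shifts must last less than $c_1$ time units and even shifts less than $c_2$, where $c_1,c_2$ are positive integers. This is a two-clock DTA over the letters *begin* and *finish*. It has no global time bound, and from $B_2$ on each clock is reset while the other is in use. We shall see that transient analysis suffices for this specification **if and only if $c_1\neq c_2$.**

We answer the question for DTA with finite (reachability) acceptance and any number of clocks, in four steps.

1. We expand the language of a DTA as a signed sum of cones indexed by trees. The *breadth* of the DTA is the largest number of disjoint branches that can run side by side in these trees for arbitrarily long.
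2. We show that the breadth is at most the number of clocks and is computable in exponential time.
3. For breadth at most one, we reduce the integral equations of [8] to a finite linear system, of polynomial size when the DTA is fixed. Exact model checking for rational rates is then decidable.
4. For breadth at least two, we construct a CTMC whose acceptance probability, as a function of the rates, has no closed form in matrix exponentials. This CTMC has a state of exit rate zero, as the model of [8] permits.

Theorem 5.6 collects these results.

### Related work

The single-clock case is solved in [8, 10] and implemented in [5]. For several clocks there are numerical approximation schemes [5, 7, 11, 12]. Stochastic models with concurrent timers have been analyzed exactly under sufficient conditions: at most one non-exponential timer is enabled at a time, or a regeneration occurs within a bounded number of events [6, 15]. The relay meets neither condition. Asarin et al. [2] compute generating functions of volumes for subclasses of timed automata. We know of no earlier necessary and sufficient condition. The form of our result, a classification of specifications that quantifies over all models, resembles the dichotomy of Dalvi and Suciu for probabilistic databases [9].

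Several tools are borrowed. The tree expansion is a signed cone decomposition in the manner of Lawrence [13], written with the Heaviside functions of Varchenko and Gelfand [18]. Folding time modulo one is used by Ouaknine, Rabinovich and Worrell [14]. The vanishing of commutators on shuffles goes back to Ree [16]. Lemma 2.5 adapts the iteration lemma of Jacob and Reutenauer [17]. The Lindemann–Weierstrass theorem was used for CTMC model checking by Aziz et al. [4].

### Organization of the paper

Section 2 fixes the models and the notion of closed form. Section 3 introduces the breadth. Sections 4 and 5 treat breadth at most one and at least two, respectively. Section 6 concludes.

## 2. Preliminaries

### 2.1. CTMCs and DTA

**Definition 2.1 (CTMC).** A *labeled graph* is a finite directed graph on a set $S$ of states, with self-loops allowed, together with an initial state and a labeling $\mathrm{lab}:S\to\Sigma$. A *CTMC* is a labeled graph with a rate $R(s,s')>0$ on each transition. The *exit rate* of $s$ is $E(s)=\sum_{s'}R(s,s')$. A state with $E(s)=0$ is a *deadlock*.

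A path $s_1s_2\cdots$ that leaves $s_j$ at time $t_j$ generates the timed word $(\mathrm{lab}(s_1),t_1)(\mathrm{lab}(s_2),t_2)\cdots$. This word is finite if a deadlock is reached.

**Definition 2.2 (DTA).** A *DTA* has finitely many locations, some of them accepting, a non-accepting initial location, and $k\ge1$ clocks, initially zero. An edge carries a letter, a guard and a set of clocks to reset. A guard is a conjunction of comparisons of single clocks with natural numbers at most $c$, where $c\geq 1$. Distinct edges with the same source and letter have disjoint guards.

A path is *accepted* if the run on a finite prefix of its timed word reaches an accepting location. A run *blocks* when a letter arrives and no edge is enabled. We use the regions of Alur and Dill [1]. A region determines which guards hold, the region after a reset, and the sequence of regions visited as time passes.

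### 2.2. Closed forms

Fix a labeled graph and regard its rates as variables.

**Definition 2.3 (Closed form).** Let $\mathcal E$ be the ring generated by the real polynomials in the rates and the entries of $\exp(N)$, where $N$ ranges over square matrices of such polynomials. A function $F$ of the positive rates has a *closed form* if $G\cdot F=H$ for some $G,H\in\mathcal E$ with $G\ne0$.

**Remark 2.4.** If the rates of an auxiliary CTMC are polynomials in the given rates, its transient probabilities at any fixed time lie in $\mathcal E$. Conversely, write $N=N^+-N^-$ with nonnegative coefficients, and let $\mu$ be the sum of all entries of $N^++N^-$. Then
$$\begin{pmatrix}N^+&N^-\\N^-&N^+\end{pmatrix}-\mu I$$
is a generator with its sink omitted, and $e^{-\mu}\exp(N)$ is the difference of the two upper blocks of its exponential. So closed forms are exactly the rational expressions in rates and such transient probabilities.

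### 2.3. Recognizable series

A function on words is *recognizable* if it has the form $\gamma_1\cdots\gamma_n\mapsto\alpha M_{\gamma_1}\cdots M_{\gamma_n}\beta$ for rational matrices and vectors. It stays recognizable if we add finite annotations to the letters, or set it to zero outside a regular language.

We need a pumping lemma for *semilinear* maps, that is, additive maps with $M(a\varphi)=\tau(a)M(\varphi)$ for some field automorphism $\tau$. Their kernels and images are subspaces of complementary dimensions.

**Lemma 2.5.** *Let $(M_\gamma)_{\gamma\in\Gamma}$ be a possibly infinite family of semilinear maps on a finite-dimensional space $V$. For a word $g$, let $M_g$ apply its letters from left to right. Let $I$ be a set of vectors and $O$ a set of linear functionals. Suppose that for arbitrarily long $g$ there are $\alpha\in I$ and $\beta\in O$ with $\beta(M_g\alpha)\ne0$. Then there are $\alpha\in I$, $\beta\in O$ and words $u,v,z$, with $v$ nonempty, such that $\beta(M_{uv^nz}\alpha)\neq0$ for infinitely many $n$.*

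*Proof.* Replace $V$ by the span of all $M_g\alpha$, modulo the vectors killed by all $\beta\circ M_g$. The maximal rank of $M_g$ over words of length $n$ is positive and non-increasing in $n$. So it has a constant value $\rho$ for $n\geq n_0$, where $n_0\ge1$.

Take a word $g_1\cdots g_C$ of rank $\rho$ with all $|g_i|=n_0$ and $C>2^{\dim V}$. Let $N_i$ and $J_i$ be the kernel and image of $M_{g_i}$. Every factor $g_i\cdots g_j$ has rank $\rho$, hence kernel $N_i$ and image $J_j$. Representing subspaces by exterior products, we have $J_j\wedge N_{j+1}\ne0$. If $J_j\wedge N_i=0$ for all $i\le j$, then $N_1,\dots,N_C$ would be linearly independent in the exterior algebra, which is impossible.

Hence some $v=g_i\cdots g_j$ has $J_j\cap N_i=0$, and so $M_{v^n}\ne0$ for all $n$. Finitely many vectors $M_u\alpha$ span $V$, and finitely many maps $\beta\circ M_z$ have common kernel zero. The pigeonhole principle finishes the proof. ∎

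## 3. The Breadth of a DTA

In this section we decompose the set of accepted timings of a word into cones, one event at a time, starting with the last. Each cone is described by a tree, and the breadth is read off these trees.

### 3.1. The tree expansion

A tuple $t=(t_0,\dots,t_n)$ is *generic* if no difference of two of its entries is an integer. For $w=a_1\cdots a_n$, put $f_w(t)=1$ if $t$ is increasing and $\mathcal A$, started at time $t_0$ and reading $a_j$ at time $t_j$, first accepts on $a_n$. Otherwise put $f_w(t)=0$.

**Definition 3.1 (Timing tree).** A *tree* $T$ for $w$ has vertices $0,\dots,n$. Each $j\ge1$ has a *parent* $\pi(j)<j$ and an *offset* $o_j\in\mathbb Z$.

- The *dates* are $m_0=0$ and $m_j=m_{\pi(j)}+o_j$. We write $d_j=m_j-m_{j-1}$.
- $T_j$ is the set consisting of $j$ and its descendants.
- A vertex $a\le i$ is *open at $i$* if it has a child greater than $i$.

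Define functions on generic tuples by $h_n=f_w$ and
$$h_{j-1}(t)=h_j(t,\theta+)-h_j(t,\theta-),\qquad t=(t_0,\dots,t_{j-1}),\quad\theta=t_{\pi(j)}+o_j .$$
The constant $\kappa_T=h_0$ is the *coefficient* of $T$. The tree is *relevant* if $\kappa_T\ne0$.

The *code* of $T$ is the word whose $j$-th letter records $a_j$, $o_j$, $d_j$, the number of vertices open at $j-1$, the rank of $\pi(j)$ among them, and whether $\pi(j)$ and $j$ are open at $j$. It determines $w$ and $T$. Square brackets around a condition denote its indicator.

**Lemma 3.2.**

1. *Each word has finitely many relevant trees, and on generic tuples*
$$f_w(t)=\sum_T\kappa_T\prod_{j=1}^n\,[\,t_j>t_{\pi(j)}+o_j\,].\tag{1}$$
2. *A relevant tree has $0\le o_j\le c$. At most $k+1$ vertices are open at any $i$, and at most $k$ if $m_{i+1}>m_i$.*
3. *If $T$ is relevant and $p\le n$, there is a generic $(t_0,\dots,t_p)$ whose extension by $t_j=t_{\pi(j)}+o_j$, for $j>p$, lies in the closure of $\{f_w=1\}$. This extension is non-decreasing. In particular, so are the dates.*
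4. *The function that maps codes of relevant trees to their coefficients, and other words to zero, is recognizable. A representation is computable in exponential time.*

*Proof.* Call a generic $(t_0,\dots,t_i)$ *running* if it is increasing and $\mathcal A$ reads $a_1\cdots a_i$ at these times without blocking or accepting earlier. Its *type* consists of the location and region reached and, for each clock, the open vertex, if any, at which that clock was last reset. Open vertices are named by their ranks, and all clocks count as reset at vertex $0$. We prove by downward induction:

- (a) $h_i$ vanishes on tuples that are not running, and otherwise depends only on the type.
- (b) If $h_i(t)\ne0$, then every edge $(a,j)$ with $a\le i<j$ starts at the last reset of some clock in the run on $t$. The only possible exception is an edge $(i,i+1)$ of offset $0$.

Both hold for $i=n$. For the step, consider $\tau\mapsto h_{i+1}(t,\tau)$. It vanishes unless $t$ is running and $\tau>t_i$. In that case it is determined by the type of $t$, the code letter of $i+1$, and the region at time $\tau$. So it can jump only at $t_i$ and at points $t_a+o$, where $a$ is the last reset of a clock and $1\le o\le c$.

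As $t$ is generic, different pairs $(a,o)$ give different points. This proves (b) for $j=i+1$. For $j>i+1$, (b) follows from the induction hypothesis, since a vertex $a\le i$ that is a last reset after step $i+1$ was one after step $i$. The type of $t$ determines whether $t_{\pi(i+1)}+o_{i+1}$ is one of the listed points, and the regions on its two sides. This proves (a). It also shows that the vector of values of $h_i$ arises from that of $h_{i+1}$ by a matrix depending only on the code letter.

A step function that vanishes near $-\infty$ is the sum of its jumps times the corresponding indicators. Applying this to $t_n,\dots,t_1$ in turn gives part 1. If $T$ is relevant, no $h_i$ vanishes identically, so the list of jump points and (b) give part 2. The value $h_p(t)$ is a signed sum of values of $f_w$ arbitrarily near the extension of $t$, which gives part 3.

For part 4, consider the trees with non-decreasing dates that obey the bounds in part 2. They satisfy $0\le m_i-m_a\le c$ whenever $a$ is open at $i$. A deterministic automaton storing these differences recognizes their codes. Take its product with the matrices above. Both have exponential size. ∎

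### 3.2. Parallel branches

A *branch* is a path from a vertex $i$ down to a descendant $j$. It *covers* every subinterval of $[m_i,m_j]$.

**Definition 3.3 (Breadth).** The *breadth* $\mathrm{br}(\mathcal A)$ is the largest $r\ge1$ such that, for every $D$, some relevant tree has $r$ vertex-disjoint branches covering a common interval of length $D$. If there is no such $r$, the breadth is $0$.

The breadth depends only on the functions $f_w$, and not on how the automaton uses its clocks.

**Proposition 3.4.** *The breadth is at most $k$, and it is computable in exponential time.*

*Proof.* Suppose $r$ disjoint branches cover $[b,b+1]$ with $b$ an integer, and let $i$ be the last vertex with $m_i\le b$. Each branch contains a vertex open at $i$, so $r\le k$ by Lemma 3.2(2).

Fix $r\le k$. Annotate codes with $r$ disjoint branches and a range $(i,j]$ of vertices such that each branch starts at or before $i$ and ends at or after $j$. The correct annotations form a regular language, so we obtain a recognizable *marked series* $\alpha M_g\beta$ of exponential dimension. A *tick* is a letter of the marked range with $d\ge1$. Since $d\le c$, we have $\mathrm{br}(\mathcal A)\ge r$ exactly when the marked series is nonzero on words with arbitrarily many ticks.

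Let $V_D$ be the span of the vectors $\alpha M_g$ over words with at least $D$ ticks. Then $V_{D+1}\subseteq V_D$. Moreover, $V_{D+1}$ is the least subspace that is invariant under all the matrices and contains $V_DM_\gamma$ for every tick $\gamma$. So the chain is constant from its first repetition on. We compute its limit by linear algebra and test whether $\beta$ vanishes on it. ∎

Thus single-clock DTA have breadth at most one. A DTA that accepts only within a fixed time, such as the robot specification of [8], has breadth zero by Lemma 3.2(3).

**Example 3.5.** Consider the relay, and extend the deadlines by $c_{i+2}=c_i$. Identify events with vertices.

Suppose $c_1=c_2$. Make $F_i$ a child of $B_i$ with offset $c_1$, and make each $B_i$ a child of the preceding vertex with offset $0$. In the recursion for $\kappa_T$, each $F_i$ contributes $-1$ and each $B_i$ contributes $+1$. So the tree is relevant. Its branches $B_1F_1B_3F_3\cdots$ and $B_2F_2B_4F_4\cdots$ show that the breadth is two.

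Suppose $c_1\ne c_2$. Only two constraints of $f_w$ link the events up to $F_i$ with later ones: $F_i$ precedes $B_{i+2}$, and shift $i+1$ meets its deadline. So a relevant tree has two vertices open at $F_i$ only if it has the edge $(F_i,B_{i+2})$ with offset $0$ and the edge $(B_{i+1},F_{i+1})$ with offset $c_{i+1}$. The overlaps $u_i=m_{F_i}-m_{B_{i+1}}\geq0$ then satisfy $u_i+u_{i+1}=c_{i+1}$. Along two parallel branches, $u_i,u_{i+2},\dots$ is therefore a bounded progression with difference $\pm(c_1-c_2)$. Its length is bounded, so the breadth is at most one.

## 4. Verifying CTMCs Against DTA of Breadth at Most One

Throughout this section $\mathrm{br}(\mathcal A)\le1$. Fix an integer $D\ge1$ such that no relevant tree has two disjoint branches covering a common interval of length $D$, and put $D'=D+c$. We show that the acceptance probability, as a function of the clock values, obeys ordinary differential equations with constant coefficients. Only finitely many unknowns then remain.

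A *cell* $Z$ is a non-accepting location together with a region that is reached immediately after some generic timed word, possibly the empty one. A clock is *live* if its value is below $c$. The distinct positive values $\eta_1,\dots,\eta_{k'}$ of the live clocks range over an open simplex of dimension $k'\le k$.

Let $\mathit{Prob}_{s,Z}(\eta)$ be the acceptance probability from state $s$ and this configuration. It is continuous in $\eta$. Indeed, changing a coordinate by $\varepsilon$ affects acceptance only if the CTMC jumps in one of at most $c$ intervals of length $\varepsilon$.

### 4.1. Folding time

Fix $s$, $Z$ and a generic timed word $(a_1,t_1)\cdots(a_p,t_p)$, started at $t_0$, that leads to $Z$. Translate it so that $t_p\in(0,1)$ and $t_p$ has the least fractional part. Let the $t_i$ vary, keeping their integer parts and the order of their fractional parts $\theta_i$. The resulting valuations sweep out the cell. Let $U(t)$ be the acceptance probability when the CTMC starts in $s$ at time $t_p$.

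Introduce a letter $\langle s_1,s_2,n\rangle$ for each transition $(s_1,s_2)$ and each $n\in\mathbb N$, and call $n$ its *track*. Introduce also *markers* $\langle i\rangle$ with tracks $\lfloor t_i\rfloor\le0$, for $0\le i\le p$.

Consider a word containing each marker once, in the order of the $\theta_i$. Give its letters increasing fractional parts, and let each occur at its track plus its fractional part. The markers supply the fixed prefix. A letter $\langle s_1,s_2,n\rangle$ fires its transition if it occurs after $t_p$ and the CTMC is in $s_1$; otherwise it is ignored. Let $g$ be $1$ on the word if the DTA accepts and $0$ if not, and extend $g$ linearly. Below, contexts are always understood to supply the remaining markers in the correct order.

A CTMC can be driven by independent Poisson processes, one per transition. Cutting these into unit intervals shows that the probability of acceptance before an integer time $t_f\ge D'$ is
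$$U_{t_f}(t)=g\Big(e^{\theta_{i_0}\Lambda}\langle i_0\rangle\,e^{(\theta_{i_1}-\theta_{i_0})\Lambda}\langle i_1\rangle\cdots\langle i_p\rangle\,e^{(1-\theta_{i_p})\Lambda}\Big),\tag{2}$$
where $\theta_{i_0}<\dots<\theta_{i_p}$ and
$$\Lambda=\sum_{n<t_f}\ \sum_{(s_1,s_2)}R(s_1,s_2)\big(\langle s_1,s_2,n\rangle-1\big).$$
The series converge in the $\ell^1$ norm on words, for which $g$ is bounded. Hence the derivative $\partial_i=\partial/\partial t_i$ acts on (2) by applying $\mathrm{ad}\,\Lambda:P\mapsto[\Lambda,P]=\Lambda P-P\Lambda$ to the factor $\langle i\rangle$.

Call an iterated commutator $[b_1,[b_2,\dots,[b_l,\langle i\rangle]\cdots]]$, with non-marker letters $b_1,\dots,b_l$, *long* if one of them has track at least $D'$.

**Lemma 4.1.** *If $\ell$ and $\ell'$ are long commutators on different markers, then $g(W_1\ell W_2\ell'W_3)=0$ for all contexts $W_1,W_2,W_3$.*

*Proof.* Regard all occurrences of letters as distinct. First we expand $g$. It is a sum over all sequences of distinct letters whose transitions form a path from $s$. Number such a sequence $p+1,\dots,n$, and let $w$ be the word read. The corresponding summand is $f_w(t_0,\dots,t_n)$ times, for every other non-marker letter $b$, the factor
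$$1-\sum_j\big([t_b>t_{j-1}]-[t_b>t_j]\big).$$
Here $j$ ranges over the members of the sequence with the same source state as $b$. The factor says that $b$ does not fire before acceptance.

Insert (1) and multiply out. Each term is a product of indicators $[t_b>t_a+o]$ over the edges of a graph. This graph is a relevant tree, with each remaining letter either isolated or attached as a leaf with offset $0$. Call an edge *tight* if the tracks of its ends differ by its offset. Only the indicators of tight edges depend on the order of the letters.

Let $B$ be the set of letters of $\ell$. Suppose $B$ splits into nonempty parts $B_1,B_2$ with no tight edge between them. Then the term depends on the order of $B$ only through the induced orders of $B_1$ and $B_2$. The homomorphism that makes $B_1$ commute with $B_2$ sends $\ell$ to zero, so the term contributes zero.

In a contributing term, $B$ is therefore connected by tight edges. Its vertices in the tree include the marker $i$ and a vertex $j$ of track at least $D'$, because a tight added leaf has the same track as its neighbor. All these vertices except $i$ exceed $p$. So $B$ contains a tight branch from $i$ to $j$, and $m_j-m_i\ge D'$. The second vertex of this branch exceeds $p$, so $m_i\le m_p\le m_i+c$. Thus the branch covers $[m_p,m_p+D]$.

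The same holds for $\ell'$, and the two branches are disjoint. This contradicts the choice of $D$. ∎

Let $\Lambda'$ be the part of $\Lambda$ with tracks below $D'$. Call a linear combination $P$ of words *null* if $g(W_1PW_2)=0$ for all contexts.

**Lemma 4.2.** *For each $i$ there is a monic polynomial $\chi_i$ such that $\chi_i(\mathrm{ad}\,\Lambda')\langle i\rangle$ is null. Its coefficients are polynomials over $\mathbb Q$ in the rates. For fixed $\mathcal A$, its degree is polynomial in $|S|$.*

*Proof.* Let $V$ be the rational span of the words $\omega$ that consist of one $\langle i\rangle$ and of non-marker letters with tracks below $D'$. The null elements form a subspace invariant under multiplication by these letters on either side. If its codimension is polynomial in $|S|$, we can take for $\chi_i$ the characteristic polynomial of $\mathrm{ad}\,\Lambda'$ on the quotient.

In $W_1\omega W_2$, let $J$ be an interval containing exactly the fractional parts of $\omega$. The non-marker letters of $\omega$ then occur in the *windows* $J,J+1,\dots,J+D'-1$. If $i=p$, we enter the first window at $t_p$. For each window record the following data.

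- On entry and on exit: the CTMC state, and the location or the fact that the run has accepted or blocked.
- On entry, for each clock: the window of its last reset, or that its last reset was event $i$, or otherwise its integer part truncated at $c$.
- On exit: the set of clocks reset in the window.

The exit data of a window are determined by $\omega$ and the entry data so far. The next entry data, and finally acceptance, are determined by $W_1,W_2$ and the exit data so far. Hence $g(W_1\omega W_2)$ is a sum, over all data sequences, of a function of $\omega$ times a function of $(W_1,W_2)$. The number of data sequences is $O(|S|^{2D'})$, and it bounds the codimension. ∎

**Theorem 4.3.** *Let $\mathrm{br}(\mathcal A)\le1$. For all $s$ and $Z$ there is a monic polynomial $\psi$, with coefficients and degree as in Lemma 4.2, such that $\mathit{Prob}_{s,Z}$ is a linear combination of products $\varphi_1(\eta_1)\cdots\varphi_{k'}(\eta_{k'})$ of solutions of $\psi(d/d\eta)\varphi=0$.*

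*Proof.* Assume $k'\ge1$, since otherwise there is nothing to prove. Let $I$ consist of $p$ and the last resets of the live clocks. Then $|I|=k'+1$, and $U$ depends only on the differences of the $t_i$ with $i\in I$. Put $\chi=\prod_{i\in I}\chi_i$.

The element $\chi(\mathrm{ad}\,\Lambda)\langle i\rangle$ is the null element $\chi(\mathrm{ad}\,\Lambda')\langle i\rangle$ plus a combination of long commutators. By (2) and Lemma 4.1, $\chi(\partial_i)\chi(\partial_j)U_{t_f}=0$ for distinct $i,j\in I$. Let $t_f\to\infty$. By bounded convergence we obtain, in the sense of distributions,
$$\chi(\partial_i)\chi(\partial_j)U=0\quad(i\ne j),\qquad\sum_{i\in I}\partial_iU=0 .$$

Let $\chi^*(X)=\prod(X+\mu_1+\dots+\mu_{k'})$, over all $k'$-tuples of roots of $\chi$, counted with multiplicity. Its coefficients are integer polynomials in those of $\chi$. The distribution $\chi(\partial_i)U$ is killed by $\chi(\partial_j)$ for every $j\ne i$, and $\partial_i$ acts on it as $-\sum_{j\ne i}\partial_j$. So it is killed by $\chi^*(\partial_i)$.

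For $i\ne p$, the operator $-\partial_i$ is differentiation in one coordinate of the cell. Thus $\psi(X)=\pm(\chi\chi^*)(-X)$ annihilates $\mathit{Prob}_{s,Z}$ in each coordinate. This gives the stated form on every box inside the cell, pointwise by continuity. The expressions agree on overlapping boxes, and the cell is connected. ∎

### 4.2. The linear system

The integral equations of [8] read
$$\mathit{Prob}_{s,Z}(\eta)=\sum_{s'}R(s,s')\int_0^\infty e^{-E(s)\tau}\,\mathit{Prob}_{s',Z'}(\eta')\,d\tau .\tag{3}$$
Here $(Z',\eta')$ results from waiting for time $\tau$ and reading $\mathrm{lab}(s)$. The last factor is $1$ if the run accepts and $0$ if it blocks.

Call $(s,Z)$ *lost* if $s$ is a deadlock, or if $Z$ has dimension zero and acceptance from $(s,Z)$ has probability zero. The latter means that no path with generic timing is accepted. This does not depend on the rates and is decided on the region graph.

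**Theorem 4.4.** *Let $\mathrm{br}(\mathcal A)\le1$. For every labeled graph there is a finite linear system with coefficients in $\mathcal E$ that has, for all positive rates, a unique solution, one component of which is $\Pr(\mathcal C\models\mathcal A)$. For fixed $\mathcal A$, the numbers of unknowns and equations and the dimensions of the matrices are polynomial in $|S|$.*

*Proof.* We first show that (3) has only one bounded solution vanishing on lost pairs. The difference of two solutions is a bounded martingale along the run, stopped with value zero on acceptance, on blocking, or at a lost pair. Each delay exceeds $c$ with probability at least $e^{-c\max E}$, and such a delay stops the run or leads to a cell of dimension zero. There are finitely many pairs of dimension zero, and acceptance has positive probability from each one that is not lost. So the run stops almost surely, and the difference is zero.

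Let $C$ be the companion matrix of $\psi$. The first row of $\exp(\eta C)$ is a basis of the solutions of $\psi(d/d\eta)\varphi=0$. Write each $\mathit{Prob}_{s,Z}$ in the corresponding product basis with unknown coefficients. Set these to zero for lost pairs, and substitute in (3) for the other pairs.

Split the integral at the points $n$ and $n-\eta_l$ in $[0,c]$, for integers $n$. Their order depends only on $Z$. On each piece $Z'$ is fixed, and its coordinates are among $\tau$ and the $\eta_l+\tau$. So the integrand is a combination of entries of matrices $\exp(\tau N)$, where $N+E(s)I$ is a Kronecker sum of companion matrices. An antiderivative of $\exp(\tau N)$ is a block of
$$\exp\left(\tau\begin{pmatrix}N&I\\0&0\end{pmatrix}\right).$$
The piece $\tau>c$ contributes a multiple of $e^{-cE(s)}/E(s)$.

After multiplication by $E(s)$, both sides of (3) are thus affine in the unknowns, with coefficients that are entire in $\eta$ and have Taylor coefficients in $\mathcal E$. In each variable $\eta_l$, both sides are annihilated by a monic constant-coefficient operator of polynomial order, namely a product of characteristic polynomials of Kronecker sums of the matrices involved and their negatives. The two sides therefore agree exactly when their Taylor coefficients at $0$ agree up to that order in each variable.

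These conditions form the linear system. It is solvable by Theorem 4.3, and its solution is unique by the first paragraph. The initial cell has dimension zero, so $\Pr(\mathcal C\models\mathcal A)$ is one of the unknowns. ∎

**Corollary 4.5.** *Given a DTA of breadth at most one, a CTMC with rational rates and a rational $b$, one can decide whether $\Pr(\mathcal C\models\mathcal A)$ is less than, equal to, or greater than $b$.*

*Proof.* Enumerate the monic $\psi\in\mathbb Q[X]$, and for each build the system above, using $\psi$ for all pairs. Its coefficients are computable sums $\sum_i\beta_ie^{\alpha_i}$ with algebraic $\beta_i$ and distinct algebraic $\alpha_i$. By the Lindemann–Weierstrass theorem, such a sum vanishes only if all $\beta_i$ do. So Gaussian elimination is effective.

By Theorem 4.3 some system is solvable, and by uniqueness any solvable system yields the true probability. Equality with $b$ is another zero test. If it fails, numerical evaluation gives the sign of the difference. ∎

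## 5. Specifications of Breadth at Least Two

We now prove the converse. A closed form can produce only finitely many poles when it is expanded along the paths of the CTMC. Two parallel branches, by contrast, yield a cycle that produces infinitely many. The main difficulty is that a finite CTMC must reuse its rates, so we have to show that these poles do not cancel.

### 5.1. The poles of a closed form

For a word $w$ of length $n$ and $\mathrm{Re}\,\lambda_j>0$, let
$$\Phi_w(\lambda)=\int f_w(t)\,e^{-\sum_j\lambda_j(t_j-t_{j-1})}\,dt_1\cdots dt_n,\qquad t_0=0 .$$
Put $x_j=\lambda_j-\lambda_{j+1}$ with $\lambda_{n+1}=0$, and put $y_j=e^{-\lambda_j}$ and $\sigma(B)=\sum_{j\in B}x_j$. Substituting $t_j=t_{\pi(j)}+o_j+\tau_j$ in (1) and integrating over $\tau_j>0$ gives
$$\Phi_w=\sum_T\kappa_T\prod_{j=1}^n\frac{y_j^{d_j}}{\sigma(T_j)}.\tag{4}$$
This holds when all $x_j>0$, and by analytic continuation wherever no denominator vanishes.

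Along a path $s_1\cdots s_n$ we substitute $\lambda_j=E(s_j)$ and write $y_s=e^{-E(s)}$. Some forms $\sigma(T_j)$ may then vanish identically. To evaluate (4), replace every $x_j$ by $x_j+\varepsilon$ and take the coefficient of $\varepsilon^0$ in each term. We obtain the following description.

> **(∗)** The tree $T$ contributes $\prod_jy_{s_j}^{d_j}$ times a rational linear combination of products of negative powers of its nonvanishing forms $\sigma(T_j)$. If none of its forms vanishes, it contributes its term in (4).

Consider a graph with a deadlock $\bot$ to which every other state has a transition. Take as coordinates the exit rates $E=(E(s))_{s\ne\bot}$ and the rates $R'$ of the transitions that do not lead to $\bot$. Summing over the initial paths that avoid $\bot$,
$$\Pr(\mathcal C\models\mathcal A)=\sum_{s_1\cdots s_n}\Big(\prod_{j<n}R(s_j,s_{j+1})\Big)E(s_n)\,\Phi_{\mathrm{lab}(s_1)\cdots \mathrm{lab}(s_n)}\big(E(s_1),\dots,E(s_n)\big).\tag{5}$$
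This is a power series $\sum_\nu F_\nu R'^\nu$ with $F_\nu\in\mathbb Q(E)[y]$.

We use a consequence of Ax's theorem [3]: if algebraic functions of $E$, holomorphic on a ball, are $\mathbb Q$-linearly independent modulo constants, then their exponentials are algebraically independent over the algebraic functions. In particular, the $y_s$ may be treated as indeterminates.

**Lemma 5.1.** *If (5) has a closed form, there is a nonzero polynomial $\Delta(E)$ such that $F_\nu\in\mathbb C[E,1/\Delta][y]$ for all $\nu$.*

*Proof.* Let $G\cdot\Pr(\mathcal C\models\mathcal A)=H$, and collect the matrices in $G$ and $H$ into one block-diagonal matrix $N(E,R')$. Choose a ball in $\{\mathrm{Re}\,E>0\}$ on which the distinct eigenvalues $\xi_i$ of $N(E,0)$ are holomorphic and never coincide. Expand
$$\exp N=\frac1{2\pi \mathrm i}\oint e^\omega(\omega-N)^{-1}\,d\omega$$
in $R'$. Every coefficient is a linear combination of the $e^{\xi_i}$ over the ring $A_0=\mathbb C[E,\xi_i,(\xi_i-\xi_j)^{-1}]$. Let $\mathbb F$ be its fraction field.

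Choose a basis of the additive group generated by the $\xi_i$ and $E(s)$ modulo constants, and let $Y$ be the tuple of its exponentials. These are algebraically independent over $\mathbb F$. The coefficients $G_\nu,H_\nu$ lie in the Laurent polynomial ring $A_0[Y^{\pm1}]$, and $F_\nu\in\mathbb F[Y^{\pm1}]$.

Let $\nu_0$ be least, in the graded lexicographic order, with $G_{\nu_0}\ne0$. Let $b$ be the lexicographically leading coefficient of $G_{\nu_0}$ in $Y$, and put $A=A_0[1/b]$. Comparing coefficients gives
$$G_{\nu_0}F_\nu=H_{\nu+\nu_0}-\sum_{\nu'<\nu}G_{\nu+\nu_0-\nu'}F_{\nu'} .$$
Exact division by $G_{\nu_0}$ only requires division by $b$. So $F_\nu\in A[Y^{\pm1}]$ by induction, and the coefficients of $F_\nu$ in $y$ lie in $A\cap\mathbb C(E)$.

Finally, $A$ has finitely many generators, all algebraic over $\mathbb C(E)$. They are integral over $\mathbb C[E,1/\Delta]$ for a suitable $\Delta$, and this ring is integrally closed. ∎

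### 5.2. A periodic family of trees

From now on $r=\mathrm{br}(\mathcal A)\ge2$. Given an index $p$ and $0\le a\le p$, the *class* $K_a(T)$ is the set of vertices $j>p$ whose nearest ancestor in $\{0,\dots,p\}$ is $a$. We call $a$ its *root*.

A *pattern* consists of an index $p$, words $u,v,z$ over $\Sigma$ with $|u|>p$, parents for the vertices $1,\dots,p$, and a class for each position of $v$, of $z$, and of $u$ beyond $p$. For $L\ge1$, let $\mathcal T_L$ be the set of relevant trees for $w_L=uv^Lz$ with these parents and classes. The same classes are prescribed in each copy of $v$.

**Lemma 5.2.** *There is a pattern such that:*

1. *$\mathcal T_L$ is nonempty for infinitely many $L$;*
2. *exactly $r$ classes occur in $v$, and exactly these occur in $z$;*
3. *the last positions of $u$ and $v$ have the same class, and $z$ begins with a copy of $v$ carrying the same classes.*

*Proof.* Apply Lemma 2.5 to the marked series of Proposition 3.4, taking for $\Gamma$ the words that contain a tick. For infinitely many $L$ we obtain a relevant tree with marked code $u_0v_0^Lz_0$, where $v_0$ contains a tick. Put $p=|u_0v_0|$. The $r$ marked branches start at or before $p$ and end in the last copy of $v_0$ or later.

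At the end of a copy of $v_0$, assign to each open vertex its nearest ancestor in $\{0,\dots,p\}$, possibly itself. Together with the code, this assignment determines all later classes and assignments. There are finitely many assignments, so the classes are eventually periodic. Let $v$ be a suitable power of $v_0$, restrict $L$ to a residue class, and absorb copies of $v_0$ into $u$ and $z$, including one full period into each. Forgetting all but the letters, the classes and the first $p$ parents gives parts 1 and 3.

Each copy of $v_0$ raises the date by at least one, and offsets are at most $c$. Taking $L$ large, we see that every class occurring in $z$ occurs in $v$. The marked branches give $r$ distinct such classes. Conversely, each class occurring in $v$ contains, with its root, a branch that reaches the last copy of $v$. These branches are disjoint and cover a common interval of unbounded length, so there are at most $r$ of them. ∎

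Denote these $r$ classes by $K^1,\dots,K^r$, and let $j_i$ be the last vertex of $K^i$. It lies in $z$. The next lemma uses the maximality of $r$.

**Lemma 5.3.** *There is a constant $\rho$ such that the following holds for all $L$, all $T\in\mathcal T_L$ and all $j>p$. If $j_i\in T_j$, then $T_j$ agrees with $K^i$ beyond $j+\rho$. If $T_j$ contains no $j_i$, it has no vertex beyond $j+\rho$.*

*Proof.* Take the non-decreasing tuple $t$ of Lemma 3.2(3). Within a class, differences of $t$ equal differences of dates. Between different classes they are not integers. If $j$ and $j+|v|$ both lie in $v^L$, they share a class, and a vertex of another class lies between them. Hence $m_{j+|v|}\ge m_j+1$. Since offsets are at most $c$, the index difference along any edge is bounded.

The branches from the roots of $K^1,\dots,K^r$ to $j_1,\dots,j_r$ are called *spines*. They are disjoint and cover all dates of $v^L$. If $T_j$ contains no $j_i$, it is disjoint from the spines. As the breadth is $r$, a branch inside $T_j$ can cover only a bounded part of the dates of $v^L$. So there is a constant $\rho_0$ that bounds the index differences both along edges and within such subtrees.

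Now let $j_i\in T_j$. A vertex of $K^i\setminus T_j$ greater than $j$ lies in a subtree of this kind, attached to the spine before $j$. So it is at most $j+2\rho_0$. Take $\rho=2\rho_0$. ∎

Replacing $v$ by a power and absorbing copies into $z$, we may assume $|v|>\rho$. This can be done so that both lemmas remain true.

### 5.3. The lasso

Let $L_0\ge0$ and $L_1,L_2\ge1$. The corresponding *lasso* is the labeled graph consisting of:

- a path that reads $uv^{L_0}$ and leads to a state $s^*$;
- a cycle through $s^*$ that reads $v^{L_1}$;
- a path from $s^*$ that reads $v^{L_2}z$ and ends in a deadlock $\bot$;
- a transition to $\bot$ from every other state.

The path that traverses the cycle $l\geq1$ times and then the whole exit path reads $w_L$, where $L=L_0+lL_1+L_2$. Its $j$-th transition corresponds to vertex $j$, and $x_j=E(s_j)-E(s_{j+1})$. The only circulations on its transitions are multiples of the cycle. Therefore:

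> **(†)** $\sigma(B)=\sigma(B')$ as linear forms in $E$ if and only if the multisets of transitions of $B$ and $B'$ differ by an integer multiple of the cycle.

As $r\geq2$, every class of the pattern misses some transition of the cycle. For $T\in\mathcal T_L$ and $j>p$, the set $T_j$ lies in one class, so $\sigma(T_j)\ne0$ by (†). Thus the rational function
$$\Psi_L=\sum_{T\in\mathcal T_L}\kappa_T\,\frac{\prod_{j=1}^ny_j^{d_j}}{\prod_{j>p}\sigma(T_j)}$$
in independent variables $\lambda_j,y_j$ has a well-defined restriction to every lasso.

**Lemma 5.4.** *There is a lasso on which $\Psi_L\ne0$ for infinitely many $l$.*

*Proof.* The proof has three steps.

*(a) Independent variables.* Let $T^\circ\in\mathcal T_L$. Each form $\sigma(T_j)$ is $x_j$ plus later variables. So taking the residue of $\Psi_L$ in $x_{p+1}$ at $\sigma(T^\circ_{p+1})=0$ keeps the trees with $T_{p+1}=T^\circ_{p+1}$ and deletes that factor. Continue with $x_{p+2},\dots,x_n$. The subtrees determine the parents, and the monomial in $y$ then determines the offsets. This isolates $\kappa_{T^\circ}$. Hence $\Psi_L\ne0$ for infinitely many $L$.

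*(b) A matrix product.* Introduce variables $\zeta=(\zeta_1,\dots,\zeta_r)$ and replace $x_{j_i}$ by $x_{j_i}+\zeta_i$, leaving $y$ unchanged. This adds $\zeta_i$ to $\lambda_1,\dots,\lambda_{j_i}$, so it respects the identifications made by any lasso.

Let $X_0,X_1,\dots,X_L,X_{L+1}$ be the tuples of variables $(\lambda_j,y_j)$ of the blocks $u,v,\dots,v,z$. For $b\ge1$ put
$$\delta_i(X_b)=\sum_{j\text{ in block }b}\lambda_j\big([j\in K^i]-[j-1\in K^i]\big),$$
and for $b\geq0$ put $\zeta^{(b)}=\zeta+\sum_{b'>b}\delta(X_{b'})$. The linear map $\delta$ is the same for $1\le b\le L$.

We have $\sigma(B)=\sum_j\lambda_j([j\in B]-[j-1\in B])$. By Lemma 5.3, for $j>p$ in block $b$, the shifted form $\sigma(T_j)$ is therefore a *local* form, plus $\zeta_i^{(b)}$ if $j_i\in T_j$. The local form involves only block $b$ and the next $\rho+1$ positions. It is determined by the position of $j$ in its block, by $T_j\cap[j,j+\rho]$, and by which $j_i$, if any, lies in $T_j$.

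Annotate the code with these data and the classes. A finite automaton can check the annotations and agreement with the pattern. By Lemma 3.2(4), the coefficient $\kappa_T$, restricted to $\mathcal T_L$, is then a matrix product with one factor for each annotated block.

Each block has finitely many possible weights $\prod_jy_j^{d_j}/\prod_{j>p}\sigma(T_j)$, the products being taken over that block. Multiply them by a common denominator, so that they become polynomials. Expand these in the variables of the following block, and pass the exponents on to that block as part of the state. Summing over the annotated codes, we find that the shifted $\Psi_L$, times a nonzero polynomial, equals
$$\alpha(X_0,\zeta^{(0)})\,M(X_1,\zeta^{(1)})\cdots M(X_L,\zeta^{(L)})\,\beta(X_{L+1},\zeta^{(L)}),\tag{6}$$
where $\alpha,M,\beta$ have polynomial entries and do not depend on $L$.

*(c) Periodic values.* For each rational tuple $X$, define a semilinear map on row vectors over $\mathbb Q(\zeta)$ by
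$$(M_X\varphi)(\zeta)=\varphi(\zeta+\delta(X))\,M(X,\zeta).$$
Take the initial vectors $\alpha(X_0,\cdot)$ and the functionals $\varphi\mapsto\varphi\,\beta(X_{L+1},\cdot)$, for rational $X_0$ and $X_{L+1}$. The value of the word $X_1\cdots X_L$ is (6), viewed as a polynomial in $\zeta^{(L)}$. By (a), it is nonzero for some arbitrarily long words.

Lemma 2.5 gives $X_0$, $X_{L+1}$ and words $\mathbf u,\mathbf v,\mathbf z$ of rational tuples such that the value of $\mathbf u\mathbf v^{l+1}\mathbf z$ is nonzero for infinitely many $l$. These tuples respect the identifications of the lasso with $L_0=|\mathbf u|$, $L_1=|\mathbf v|$ and $L_2=|\mathbf v\mathbf z|$. If $\Psi_L$ vanished on that lasso, then (6) would vanish at these tuples for all $\zeta$. ∎

**Theorem 5.5.** *If $\mathrm{br}(\mathcal A)\ge2$, there is a lasso on which $\Pr(\mathcal C\models\mathcal A)$ has no closed form.*

*Proof.* Take the lasso of Lemma 5.4 and suppose there is a closed form. An initial path is determined by its multiset of transitions, so each $E(s_n)\Phi_{w_L}$ is a coefficient of (5). The state $s_n$ does not depend on $l$. By Lemma 5.1, all $\Phi_{w_L}$ lie in a single ring $\mathbb C[E,1/\Delta][y]$.

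The states $s_1,\dots,s_p$ are visited only once, so we may replace the coordinates $E(s_1),\dots,E(s_p)$ by $x_1,\dots,x_p$. Consider tuples $\ell=(\ell_1,\dots,\ell_p)$ in which $\ell_a$ is $x_a$ plus a linear form not involving $x_1,\dots,x_a$. Let $\mathrm{Res}_\ell$ take the residue in $x_a$ at $\ell_a=0$, for $a=1,\dots,p$ in turn, treating $y$ as constant.

Only finitely many $\mathrm{Res}_\ell$ are nonzero on $\mathbb C[E,1/\Delta]$. Indeed, $\ell_1$ must divide $\Delta$, say with multiplicity $\mu$. The first residue then has as denominator a power of $(\Delta/\ell_1^\mu)|_{\ell_1=0}$, and we continue by induction.

Choose $l$ with $\Psi_L\ne0$, take $T^\circ\in\mathcal T_L$, and put $\ell_a=\sigma(T^\circ_a)$. We claim that
$$\mathrm{Res}_\ell\,\Phi_{w_L}=\Psi_L.\tag{7}$$
By (∗) and the triangular shape of the forms, a relevant tree $T$ contributes only if $\sigma(T_a)=\ell_a$ for all $1\le a\le p$. Assume this. By (†), the sets $T_a$ and $T_a^\circ$ agree on $\{1,\dots,p\}$, so these vertices have the same parents in both trees.

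The class $K_a(T)$ arises from $T_a$ by removing $a$ and the subtrees of its children in $\{1,\dots,p\}$. Hence $\sigma(K_a(T))=\sigma(K_a(T^\circ))$ for $0\le a\le p$. By (†), the transitions of $K_a(T)$ are those of $K_a(T^\circ)$ plus $n_a$ times the cycle, for some integer $n_a$.

Each $K_a(T^\circ)$ misses a transition of the cycle, so $n_a\ge0$. The classes of both trees partition the same set, so $\sum_an_a=0$, and all $n_a$ vanish. In $T^\circ$, all occurrences of a transition lie in one class. Therefore $K_a(T)=K_a(T^\circ)$ for all $a$, that is, $T\in\mathcal T_L$.

Conversely, a tree in $\mathcal T_L$ has no vanishing form, and $\mathrm{Res}_\ell$ deletes its first $p$ denominators. This proves (7).

Finally, $\ell$ determines $\sigma(K^1)$ by a formula independent of $l$. Each further round of the cycle adds the same form to $\sigma(K^1)$. This form is nonzero by (†), because $K^1$ contains some but not all transitions of the cycle. So different values of $l$ give different tuples $\ell$, and infinitely many $\mathrm{Res}_\ell$ are nonzero. This is a contradiction. ∎

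### 5.4. The dichotomy

**Theorem 5.6.** *For a DTA $\mathcal A$ with finite acceptance, the following are equivalent.*

1. *$\mathrm{br}(\mathcal A)\le1$.*
2. *For every labeled graph, $\Pr(\mathcal C\models\mathcal A)$ is, for all positive rates, a component of the unique solution of one finite linear system with coefficients in $\mathcal E$.*
3. *For every labeled graph, $\Pr(\mathcal C\models\mathcal A)$ has a closed form as a function of the rates.*

*Graphs may contain deadlocks. Whether these conditions hold is decidable in exponential time.*

*Proof.* Theorem 4.4 shows that 1 implies 2. Cramer's rule, applied to a maximal minor that does not vanish identically, shows that 2 implies 3. Theorem 5.5 shows that 3 implies 1. Decidability is Proposition 3.4. ∎

Together with Example 3.5, this proves the claim made in Example 1.1.

## 6. Conclusion

Among DTA with finite acceptance, the reduction of model checking to transient analysis and linear equations extends from single-clock automata to exactly those of breadth at most one. This class is decidable, and exact threshold questions are decidable within it for rational rates. It contains specifications whose clocks overlap for an unbounded time.

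The negative half of the dichotomy concerns the acceptance probability as a function of the rates. It does not exclude a simple value at particular rates, and it does not by itself imply undecidability. We have not treated Muller acceptance, and we leave open the exact complexity of computing the breadth.
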